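\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Sharp dimension-free convergence of\\ noncommutative matrix scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noncommutative matrix scaling solves entropically regularized semidefinite
programs with diagonal constraint. Lindsey proved that it improves the dual
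objective, and observed that its speed does not depend on the dimension. We
determine its worst-case asymptotic convergence factor exactly. Over all
dimensions, cost matrices and prescribed diagonals, this factor is
$1-\tanh(R)/R$, where $R$ is the inverse temperature times a weighted row-sum
norm of the cost. If the iterates are clipped to an explicit box, every step
removes a fraction $1/(16+32R)$ of the dual gap. Randomized trace estimation
with any batch size $N\geq3$ adds an error of order $1/N$, again uniformly in
the dimension. The global bounds rest on a reverse Golden--Thompson inequality
for diagonal perturbations.
\end{abstract}

\section{Introduction}

This paper concerns the entropically regularized semidefinite program (SDP)
\begin{align}
\underset{X\in\R^{n\times n}}{\text{minimize}}\quad & \Tr[CX]+\beta^{-1}\Tr[X\log X-X]\label{eq:sdp}\\
\text{subject to}\quad & X\succeq0,\ \diag(X)=b,\nonumber
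\end{align}
where $C$ is symmetric, $b$ has positive entries, and $\beta>0$. The limit
$\beta\to\infty$ includes the Goemans--Williamson relaxation of Max-Cut
\cite{GW}. The solution is $X^{\star}=e^{-\beta(C-\diag(\lambda^{\star}))}$,
where $\lambda^{\star}$ maximizes the dual objective
\[
g(\lambda)=b\cdot\lambda-\beta^{-1}\Tr\,e^{-\beta(C-\diag(\lambda))}.
\]

Lindsey \cite{Lindsey} proposed to find $\lambda^{\star}$ by
\emph{noncommutative matrix scaling},
\begin{equation}
\lambda\leftarrow\lambda+\beta^{-1}\left(\log b-\log\diag\left[e^{-\beta(C-\diag(\lambda))}\right]\right),\label{eq:ncms}
\end{equation}
with the diagonal estimated from $N$ Gaussian probe vectors. He proved a
concentration bound for the estimator, and showed that the exact update
increases $g$. In his experiments, which use $N=8$, the number of iterations
grows with $\beta$ but not with $n$. He did not prove a rate.

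Cai and Lindsey \cite{CaiLindsey} later obtained dimension-independent
guarantees for a different method, gradient ascent in a problem-adapted norm,
which also handles other constraints. Their iteration counts for accuracy
$\ve$ are polynomial in $1/\ve$, and they secure gradient accuracy $\gamma$ with
order $\gamma^{-2}\log n$ probes in each step. The nearly linear time algorithms
of \cite{AroraKale,LeePad} address the unregularized problem, and are also
polynomial in $1/\ve$.

The exact iteration (\ref{eq:ncms}) had appeared earlier in econometrics, where
Archakov and Hansen \cite{AH21} used it to recover a correlation matrix from the
off-diagonal part of its logarithm. Their analysis involves a contraction
constant that depends on the instance. In \cite{AH26} they prove convergence
from every starting point, and give spectral bounds on the Hessian that explain
the slowdown when $X^{\star}$ is nearly singular. Henrion \cite{Henrion} bounds
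the curvature of more general entropic duals by the least eigenvalue of $X$.
The iteration is also a form of quantum iterative scaling, whose convergence was
proved by Ji \cite{Ji}. Local rates for that method are known for local spin
Hamiltonians \cite{GJW,Volume}.

We give sharp rates in terms of a single number that can be read off from the
data,
\begin{equation}
R:=\beta\max_{i}\sum_{j\neq i}|C_{ij}|\sqrt{b_{j}/b_{i}}.\label{eq:R}
\end{equation}
For Max-Cut on any weighted graph, normalized by degrees, $R=\beta$. The
worst-case asymptotic convergence factor of (\ref{eq:ncms}) is exactly
$1-\tanh(R)/R$, and a graph with one edge attains it (Theorem \ref{thm:rate}).
After clipping to a box that contains the optimizer, the dual gap contracts by
$1-1/(16+32R)$ at every step (Theorem \ref{thm:global}). Thus
$O((1+R)\log(1/\ve))$ iterations reduce it by a factor $\ve$, whatever the
dimension, the rank, or the conditioning of $X^{\star}$. The row sums cannot be
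traded for the spectral norm. For $b=\one$, if the off-diagonal part of
$\beta C$ has spectral norm $L$, the worst-case fraction of the gap removed by a
step is of exact order $L^{-1/2}e^{-L/2}$ (Theorem \ref{thm:spectral}).

With estimated diagonals, the clipped iteration needs $O((1+R)/\ve)$ probes in
total to reach accuracy $\ve$ on the natural scale of $g$, with no factor of
$\log n$ (Theorem \ref{thm:random}). The unmodified algorithm of \cite{Lindsey},
with any fixed $N\geq3$, satisfies a dimension-free bound of order $1/T+1/N$
after $T$ steps (Theorem \ref{thm:unclipped}). We do not know whether the global
factor $1-\Omega(1/(1+R))$ persists without clipping.

The main new tool is a lower bound on $\Tr\,e^{H+\diag(u)}$ that complements the
Golden--Thompson upper bound. Its error term involves only the off-diagonal
entries of $H$ and $e^{H}$. The exact constant comes from the Falk--Bruch
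inequality \cite{FalkBruch,DLS}, together with a sharp bound on the entries of
$X^{\star}$.

The rest of the paper is arranged as follows. Section \ref{sec:setup} fixes
notation and lists the trace inequalities we use. Section \ref{sec:curvature}
bounds the curvature of the dual. Section \ref{sec:rates} derives the
convergence rates, and Section \ref{sec:trace} extends the analysis to
randomized trace estimation. Section \ref{sec:applications} treats Max-Cut and
gives operation counts.

\section{Regularized SDP with diagonal constraint\label{sec:setup}}

\subsection{Normalization}

Let $A$ be $-\beta C$ with its diagonal set to zero, and change variables to
$w_{i}=\beta(\lambda_{i}-C_{ii})-\log b_{i}$. Scalar functions act entrywise on
vectors. Define
\[
H(w)=A+\diag(w+\log b),\quad X(w)=e^{H(w)},\quad r_{i}(w)=\frac{X_{ii}(w)}{b_{i}},\quad f(w)=\Tr\,X(w)-b\cdot w.
\]
Then $f=-\beta g$ up to an additive constant, and $\partial_{i}f=b_{i}(r_{i}-1)$.
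We write $\langle x,y\rangle_{b}=\sum_{i}b_{i}x_{i}y_{i}$, with norm
$\Vert\cdot\Vert_{b}$, and $|b|=\sum_{i}b_{i}$.

For $s\in\R^{n}\setminus\{0\}$ and $S=\diag(s)$, Duhamel's formula gives
\begin{equation}
0<s^{\top}\nabla^{2}f\,s=\int_{0}^{1}\Tr[SX^{\alpha}SX^{1-\alpha}]\,d\alpha\leq\Tr[S^{2}X].\label{eq:hess}
\end{equation}
In an eigenbasis of $X$, the two inequalities say that the logarithmic mean of
two eigenvalues is positive and at most their arithmetic mean. By Jensen's
inequality $X_{ii}\geq b_{i}e^{w_{i}}$, so $f$ is also coercive. It therefore has
a unique minimizer $w^{\star}$, characterized by $r(w^{\star})=\one$. Put
$H^{\star}=H(w^{\star})$.

We measure the error by the gap
\[
\Delta(w):=f(w)-f(w^{\star})=\beta\left(g(\lambda^{\star})-g(\lambda)\right)=D(X^{\star}\,\Vert\,X(w)),
\]
where $D(Z\,\Vert\,X)=\Tr[Z\log Z-Z\log X-Z+X]$ is the relative entropy. By
convexity,
\begin{equation}
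\Delta(w)\leq\langle r(w)-\one,\,w-w^{\star}\rangle_{b}.\label{eq:convex}
\end{equation}

Finally let $W_{ij}=|A_{ij}|\sqrt{b_{j}/b_{i}}$, so that
\begin{equation}
\sum_{j}W_{ij}\leq R,\qquad b_{i}W_{ij}=b_{j}W_{ji}=|A_{ij}|\sqrt{b_{i}b_{j}}.\label{eq:W}
\end{equation}
We assume $R>0$, since otherwise $C$ is diagonal and one exact step solves the
problem.

\subsection{Noncommutative matrix scaling}

In the new variables, (\ref{eq:ncms}) is the map $v(w):=w-\log r(w)$. Suppose
that at step $t$ the entry $X_{ii}(w^{t})$ is estimated by
$\xi_{i}^{t}X_{ii}(w^{t})$, with $\xi_{i}^{t}>0$. Let $\Pi$ be the coordinatewise
projection onto the box $Q=[-R,0]^{n}$. We study the two iterations
\[
w^{t+1}=v(w^{t})-\log\xi^{t}\quad\text{(unclipped)},\qquad w^{t+1}=\Pi\left(v(w^{t})-\log\xi^{t}\right)\quad\text{(clipped)}.
\]
The first is the algorithm of \cite{Lindsey}. The second always starts in $Q$.
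Either is called \emph{exact} if $\xi^{t}=\one$ for all $t$.

Let $\vp(x)=e^{x}-1-x$ and $\psi(r)=r-1-\log r$. We measure infeasibility and
estimation error by
\[
\cK(w)=\sum_{i}b_{i}\psi(r_{i}(w)),\qquad\nu(\xi)=\sum_{i}b_{i}\vp(-\log\xi_{i}).
\]
As in \cite{Lindsey}, the Golden--Thompson inequality
$\Tr\,e^{H+U}\leq\Tr[e^{H}e^{U}]$ \cite{Golden,Thompson} gives, for $w'=w+d$,
\begin{equation}
f(w')-f(w)\leq G_{w}(w'):=\sum_{i}b_{i}\left[r_{i}(e^{d_{i}}-1)-d_{i}\right]=-\cK(w)+\sum_{i}b_{i}\vp(w_{i}'-v_{i}),\label{eq:GT}
\end{equation}
where $r=r(w)$ and $v=v(w)$. Hence $v$ minimizes $G_{w}$ over $\R^{n}$, and
$\Pi(v)$ minimizes it over $Q$. Taking $w'=v$ shows that $\cK\leq\Delta$, so the
gap controls feasibility. The unclipped iteration satisfies
\begin{equation}
\Delta(w^{t+1})\leq\Delta(w^{t})-\cK(w^{t})+\nu(\xi^{t}).\label{eq:descent}
\end{equation}

\subsection{Trace inequalities}

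For symmetric $H$, with $X=e^{H}$ and $S=\diag(s)$, define the quadratic form
\begin{equation}
\cE_{H}(s):=\Tr[S^{2}XH]-\Tr[SXSH]=\frac{1}{2}\sum_{i,j}H_{ij}X_{ij}(s_{i}-s_{j})^{2}.\label{eq:E}
\end{equation}
The equality is the discrete IMS localization formula, cf.\ \cite{CFKS}. It
shows that $\cE_{H}(s)=\cE_{H}(s-\one)$, and that the explicit factor $H$ in the
two traces may be replaced by its off-diagonal part.

We use three further classical results.
\begin{enumerate}
\item \emph{Monotonicity of relative entropy} \cite{Lindblad}. For
$Z,X\succ0$,
\begin{equation}
D(Z\,\Vert\,X)\geq\sum_{i}\left(Z_{ii}\log\frac{Z_{ii}}{X_{ii}}-Z_{ii}+X_{ii}\right)\geq0.\label{eq:DPI}
\end{equation}
\item \emph{The Lieb--Thirring inequality} \cite{LiebThirring}. For $S,X\succ0$
and real $p\geq1$,
\begin{equation}
\Tr[(SXS)^{p}]\leq\Tr[S^{2p}X^{p}].\label{eq:LT}
\end{equation}
\item \emph{The Falk--Bruch inequality} \cite{FalkBruch},
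\cite[Theorem 3.1]{DLS}. Let $\Gamma$ be the decreasing function on
$[0,\infty)$ defined by $\Gamma(x\tanh x)=\tanh(x)/x$. For $X=e^{H}$ and
$S=\diag(s)\neq0$,
\begin{equation}
\int_{0}^{1}\Tr[SX^{\alpha}SX^{1-\alpha}]\,d\alpha\geq\Tr[S^{2}X]\ \Gamma\left(\frac{\cE_{H}(s)}{2\,\Tr[S^{2}X]}\right).\label{eq:FB}
\end{equation}
The double commutator in the usual formulation is
$\Tr\left(X[S,[S,H]]\right)=2\cE_{H}(s)\geq0$.
\end{enumerate}

\section{Curvature of the dual\label{sec:curvature}}

\subsection{Location of the optimizer}

We first bound the exact update and the solution in terms of $R$.

\begin{prop}
\label{prop:location}For every $w\in\R^{n}$ and every $i$,
\begin{equation}
0\leq-v_{i}(w)\leq\sum_{j}W_{ij}\sqrt{r_{j}(w)/r_{i}(w)}.\label{eq:local}
\end{equation}
At the optimizer, for all $i\neq j$,
\begin{equation}
-\log\cosh R\leq w_{i}^{\star}\leq0,\qquad|X_{ij}^{\star}|\leq\sqrt{b_{i}b_{j}}\,\tanh R.\label{eq:location}
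\end{equation}
\end{prop}

\begin{rem}
\label{rem:start}In particular $w^{\star}\in Q$. The bound $w^{\star}\leq0$ for
$b=\one$ is in \cite{AH21}. The proposition also supplies a starting point. If
$w^{0}=-R\one$, then (\ref{eq:local}) at an index maximizing $r_{i}$ reads
$\log r_{i}+R\leq R$. So $r(w^{0})\leq\one$, and (\ref{eq:convex}) gives
$\Delta(w^{0})\leq R|b|$.
\end{rem}

\begin{proof}
Fix $i$. Let $z$ be a random variable with the spectral distribution of
$H-H_{ii}I$ at $e_{i}$, meaning that $\E F(z)=[F(H-H_{ii}I)]_{ii}$ for all $F$.
Write $\tilde{\E}F(z)=\E[F(z)e^{z}]/\E e^{z}$. We have
$(H-H_{ii}I)e_{i}=Ae_{i}$ and $|X_{jk}|\leq\sqrt{X_{jj}X_{kk}}$. Therefore
\begin{gather*}
\E z=0,\qquad\E z^{2}=\sum_{j}W_{ij}W_{ji}\leq R^{2},\qquad\E e^{z}=e^{-v_{i}},\\
\tilde{\E}z^{2}=\frac{(AXA)_{ii}}{X_{ii}}\leq\Big(\sum_{j}W_{ij}\sqrt{r_{j}/r_{i}}\Big)^{2}.
\end{gather*}
Jensen's inequality gives $v_{i}\leq0$. Applied to
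$\tilde{\E}e^{-z}=e^{v_{i}}$, it gives
$-v_{i}\leq\tilde{\E}z\leq(\tilde{\E}z^{2})^{1/2}$. This proves
(\ref{eq:local}).

Now take $w=w^{\star}$, so that $v=w^{\star}$ and $\tilde{\E}z^{2}\leq R^{2}$.
Define
\[
F(x)=e^{x}-\cosh R-\frac{\sinh R}{R}\,x-(x^{2}-R^{2})(\gamma e^{x}+\delta),
\]
where
\[
2R\gamma=\coth R-\frac{1}{R}>0,\qquad2R\delta=\frac{\cosh R}{R}-\frac{1}{\sinh R}>0.
\]
Substitution shows that $F(\pm R)=F'(\pm R)=0$. The function $F'''$ is $e^{x}$
times a quadratic polynomial, so by Rolle's theorem $F$ has at most five real
zeros, counted with multiplicity. Since $F(x)\to-\infty$ as $x\to\pm\infty$,
their number is even. The two double zeros are thus the only zeros, and
$F\leq0$ on $\R$. Taking expectations,
\[
e^{-w_{i}^{\star}}-\cosh R\leq\gamma\,\E[(z^{2}-R^{2})e^{z}]+\delta\,\E[z^{2}-R^{2}]\leq0.
\]

For the last claim, let $q_{1},q_{2}$ be orthonormal eigenvectors of the
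principal submatrix of $X^{\star}$ on $\{i,j\}$, extended by zero. Jensen's
inequality gives $q_{k}^{\top}X^{\star}q_{k}\geq\exp(q_{k}^{\top}H^{\star}q_{k})$.
Multiplying over $k=1,2$,
\[
b_{i}b_{j}-(X_{ij}^{\star})^{2}\geq e^{H_{ii}^{\star}+H_{jj}^{\star}}\geq\frac{b_{i}b_{j}}{\cosh^{2}R}.\qedhere
\]
\end{proof}

\subsection{Hessian at the optimizer}

Insert (\ref{eq:location}) into (\ref{eq:E}) and use (\ref{eq:W}). For all
$s\in\R^{n}$,
\begin{equation}
\cE_{H^{\star}}(s)\leq\tanh R\,\sum_{i,j}b_{i}W_{ij}(s_{i}^{2}+s_{j}^{2})\leq2R\tanh R\,\Vert s\Vert_{b}^{2}.\label{eq:Ebound}
\end{equation}

\begin{prop}
\label{prop:hessian}For all $n$, $C$, $b$ and $\beta$,
\[
\frac{\tanh R}{R}\,\diag(b)\preceq\nabla^{2}f(w^{\star})\preceq\diag(b).
\]
\end{prop}

\begin{rem}
Comparing the two means in (\ref{eq:hess}) term by term gives the lower constant
$\tanh(x)/x$, where $e^{2x}$ is the condition number of $X^{\star}$. That
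condition number is at least $\max_{i}b_{i}/\min_{i}b_{i}$, so it is unbounded
for fixed $R$. The proposition has no such dependence, and the example in
Theorem \ref{thm:rate} attains its constant.
\end{rem}

\begin{proof}
We have $\Tr[S^{2}X^{\star}]=\Vert s\Vert_{b}^{2}$. The upper bound is
(\ref{eq:hess}). By (\ref{eq:Ebound}), the argument of $\Gamma$ in (\ref{eq:FB})
is at most $R\tanh R$, which gives the lower bound.
\end{proof}

\subsection{A reverse Golden--Thompson inequality}

Away from $w^{\star}$ the ratios $r_{i}$ can be exponentially small in $R$, and
by (\ref{eq:hess}) so can the Hessian. We therefore bound $f$ from below
directly, using only information at $w^{\star}$.

\begin{prop}
\label{prop:reverse}Let $H$ be symmetric and $X=e^{H}$. For all $u\in\R^{n}$ and
$s\in[0,\infty)^{n}$, with the convention $0\log0=0$,
\[
\Tr\,e^{H+\diag(u)}\geq\sum_{i}X_{ii}\,s_{i}^{2}\left(1+u_{i}-\log s_{i}^{2}\right)-\cE_{H}(s).
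\]
\end{prop}

\begin{rem}
The choice $s=e^{u/2}$ bounds the defect in the Golden--Thompson inequality:
\[
0\leq\Tr[e^{H}e^{\diag(u)}]-\Tr\,e^{H+\diag(u)}\leq\cE_{H}(e^{u/2}).
\]
Complements of a different kind, in terms of matrix geometric means, are due to
Hiai and Petz \cite{HiaiPetz}.
\end{rem}

\begin{proof}
By continuity assume $s>0$. Let $S=\diag(s)$, $U=\diag(u)$ and $Z=SXS$. The two
sides of (\ref{eq:LT}) agree at $p=1$. Comparing their right derivatives there,
\[
\Tr[Z\log Z]\leq\Tr[S^{2}XH]+\sum_{i}X_{ii}s_{i}^{2}\log s_{i}^{2}.
\]
Meanwhile $D(Z\,\Vert\,e^{H+U})\geq0$ says that
\[
\Tr\,e^{H+U}\geq\Tr[SXSH]+\sum_{i}X_{ii}s_{i}^{2}(1+u_{i})-\Tr[Z\log Z].
\]
Combine the two inequalities using (\ref{eq:E}).
\end{proof}

Call a number $M\geq1$ \emph{admissible} if
$\cE_{H^{\star}}(s)\leq(M-1)\Vert s\Vert_{b}^{2}$ for all $s\in\R^{n}$. By
(\ref{eq:Ebound}), $1+2R$ is admissible.

\begin{prop}
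\label{prop:growth}Let $M$ be admissible. For $w\in\R^{n}$, put $u=w-w^{\star}$
and $\bar{u}_{i}=\max(u_{i},-2M)$. Then
\[
\Delta(w)\geq\frac{\Vert\bar{u}\Vert_{b}^{2}}{4M}.
\]
\end{prop}

\begin{proof}
Let $x=\bar{u}/(2M)\geq-\one$ and $s=\sqrt{\one+x}$. Since
$|s_{i}-1|\leq|x_{i}|$, we have
$\cE_{H^{\star}}(s)=\cE_{H^{\star}}(s-\one)\leq(M-1)\Vert x\Vert_{b}^{2}$. Apply
Proposition \ref{prop:reverse} to
$\Delta(w)=\Tr\,e^{H^{\star}+\diag(u)}-|b|-b\cdot u$ to get
\[
\Delta(w)\geq\sum_{i}b_{i}\left[x_{i}u_{i}+x_{i}-(1+x_{i})\log(1+x_{i})\right]-(M-1)\Vert x\Vert_{b}^{2}.
\]
Now $(1+x_{i})\log(1+x_{i})\leq x_{i}+x_{i}^{2}$ and
$x_{i}u_{i}\geq x_{i}\bar{u}_{i}$. So
$\Delta(w)\geq\langle x,\bar{u}\rangle_{b}-M\Vert x\Vert_{b}^{2}$, which is the
claim.
\end{proof}

\section{Convergence rates\label{sec:rates}}

\subsection{Global linear convergence}

Quadratic growth is a standard route to linear convergence of gradient methods
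\cite{NNG}. The next proposition adapts that argument to the exponential
majorant $G_{w}$. It requires no upper or lower bound on $r$.

\begin{prop}
\label{prop:step}Let $M$ be admissible and $\Vert w-w^{\star}\Vert_{\infty}\leq2M$.
There is a point $w'$, with each $w_{i}'$ between $w_{i}$ and $w_{i}^{\star}$,
such that $G_{w}(w')\leq-\Delta(w)/(16M)$.
\end{prop}

\begin{proof}
Let $u=w-w^{\star}$ and $\tau=1/(8M)$. Set $w'=w+d$, where $d_{i}=-\tau u_{i}$
if $(r_{i}-1)u_{i}>0$ and $d_{i}=0$ otherwise. Then $|d_{i}|\leq1/4$. For
$0<|x|\leq1/4$ we have $(e^{x}-1)/x\geq7/8$ and $\vp(x)\leq3x^{2}/4$. Hence
\[
r_{i}(e^{d_{i}}-1)-d_{i}=(r_{i}-1)(e^{d_{i}}-1)+\vp(d_{i})\leq-\tfrac{7}{8}\tau\left[(r_{i}-1)u_{i}\right]_{+}+\tfrac{3}{4}\tau^{2}u_{i}^{2}.
\]
Multiply by $b_{i}$ and sum. By (\ref{eq:convex}) and Proposition
\ref{prop:growth}, in which now $\bar{u}=u$,
\[
G_{w}(w')\leq\left(-\tfrac{7}{8}\tau+3M\tau^{2}\right)\Delta(w)=-\frac{\Delta(w)}{16M}.\qedhere
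\]
\end{proof}

From here on we fix $M:=1+2R$.

\begin{thm}
\label{thm:global}For all $n$, $C$, $b$ and $\beta$, and arbitrary positive
$\xi^{t}$, every step of the clipped iteration satisfies
\[
\Delta(w^{t+1})\leq\left(1-\frac{1}{16M}\right)\Delta(w^{t})+\nu(\xi^{t}).
\]
In particular, the exact clipped iteration started at $w^{0}=-R\one$ satisfies
\[
\max\left\{ \cK(w^{t}),\ \frac{\Vert w^{t}-w^{\star}\Vert_{b}^{2}}{4M}\right\} \leq\Delta(w^{t})\leq R|b|\,e^{-t/(16M)}.
\]
\end{thm}

\begin{rem}
The dependence on $R$ is optimal up to a constant factor. In the example of
Theorem \ref{thm:rate}, the ratio of successive gaps tends to
$(1-\tanh(R)/R)^{2}\geq1-2/R$.
\end{rem}

\begin{proof}
Write $w=w^{t}$ and $v=v(w)$. Both $w$ and $w^{\star}$ lie in $Q$, so
Proposition \ref{prop:step} applies and its point $w'$ lies in $Q$. Since
$\Pi(v)$ minimizes $G_{w}$ over $Q$, we get
$G_{w}(\Pi(v))\leq-\Delta(w)/(16M)$.

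The projection of a number onto an interval lies between that number and any
point of the interval. So $w_{i}^{t+1}$ lies between $v_{i}-\log\xi_{i}^{t}$ and
$\Pi(v)_{i}$. As $\vp$ is convex and nonnegative,
\[
\vp(w_{i}^{t+1}-v_{i})\leq\vp(\Pi(v)_{i}-v_{i})+\vp(-\log\xi_{i}^{t}).
\]
Thus $G_{w}(w^{t+1})\leq G_{w}(\Pi(v))+\nu(\xi^{t})$, and (\ref{eq:GT}) gives
the first claim. The second follows from Remark \ref{rem:start}, Proposition
\ref{prop:growth} and $\cK\leq\Delta$.
\end{proof}

\subsection{The exact worst-case rate}

\begin{thm}
\label{thm:rate}The exact iteration, clipped or unclipped, converges to
$w^{\star}$, and
\[
\Vert w^{t+1}-w^{\star}\Vert_{b}\leq\left(1-\frac{\tanh R}{R}+o(1)\right)\Vert w^{t}-w^{\star}\Vert_{b}\qquad\text{as }t\to\infty.
\]
For every $R>0$ there are an instance with $n=2$ and a starting point for which
the ratio of successive errors tends to $1-\tanh(R)/R$.
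\end{thm}

\begin{rem}
Convergence itself is known \cite{AH21,AH26,Ji}, as is the reduction of the
local rate to the spectrum of the Jacobian \cite{AH21,GJW}. The new statement is
the value of the worst case.
\end{rem}

\begin{proof}
The clipped iteration converges by Theorem \ref{thm:global}. For the unclipped
one, (\ref{eq:descent}) keeps the iterates in a compact sublevel set of $f$ and
forces $\cK(w^{t})\to0$. Every limit point therefore has $r=\one$ and equals
$w^{\star}$.

The Jacobian of $v$ at $w^{\star}$ is $I-\diag(b)^{-1}\nabla^{2}f(w^{\star})$.
It is self-adjoint for $\langle\cdot,\cdot\rangle_{b}$, and by Proposition
\ref{prop:hessian} its spectrum lies in $[0,1-\tanh(R)/R]$. The projection $\Pi$
is nonexpansive in $\Vert\cdot\Vert_{b}$ and fixes $w^{\star}$. This proves the
upper bound.

For the example take $b=(1,1)$ and $A_{12}=R$, so that
$w^{\star}=-(\log\cosh R)\one$. Write $w=(c+u,c-u)$ with scalars $c,u$, and let
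$q=\sqrt{R^{2}+u^{2}}$. The diagonal entries of $X(w)$ are
$e^{c}(\cosh q\pm u\sinh(q)/q)$. One unclipped step therefore gives
\[
u^{+}=u-\operatorname{artanh}\left(\frac{u\tanh q}{q}\right),\qquad c^{+}=-\frac{1}{2}\log\left(\cosh^{2}q-\frac{u^{2}\sinh^{2}q}{q^{2}}\right).
\]
If $u>0$ then $u\tanh(q)/q<\tanh u$, so $0<u^{+}<u$. As $u\to0$ we have
$u^{+}/u\to1-\tanh(R)/R>0$ and $c^{+}=-\log\cosh R+O(u^{2})$. Any start with
$u>0$ thus has the stated limiting ratio. Since $w^{\star}$ is interior to $Q$,
a tail of this trajectory is also a trajectory of the clipped iteration.
\end{proof}

\subsection{Bounds in the spectral norm}

For dense costs the row sums may grow with $n$ while the spectral norm stays
bounded. The unclipped iteration then still has a dimension-free global linear
rate, but the constant is exponential, and necessarily so.

\begin{thm}
\label{thm:spectral}Let $b=\one$, $L=\Vert A\Vert_{2}$ and
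$\ell=2+2L+2\sqrt{L}\,e^{L/2}$. From any $w^{0}\in[-\ell-L,0]^{n}$, the exact
unclipped iteration satisfies
\[
\Delta(w^{t+1})\leq\left(1-\frac{1}{16(1+2L+\ell)}\right)\Delta(w^{t})\qquad\text{for all }t\geq0.
\]
For every $L\geq10$ there are an instance with $\Vert A\Vert_{2}=L$ and a point
$w^{0}\neq w^{\star}$ in this box with
\[
\Delta(w^{1})\geq\left(1-\frac{70}{\sqrt{L}\,e^{L/2}}\right)\Delta(w^{0}).
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $w\leq0$, and suppose that $y:=-w_{i}\geq\ell$. We claim
that $r_{i}<1$. The matrix $B=LI-H$ satisfies $B\succeq ye_{i}e_{i}^{\top}$. For
$\eta>0$ and $x=(B+\eta I)^{-1}e_{i}$ we have
$x_{i}=x^{\top}(B+\eta I)x\geq yx_{i}^{2}$, so $x_{i}\leq1/y$. Let $\zeta$ have
the spectral distribution of $B$ at $e_{i}$. Letting $\eta\downarrow0$ shows
that $\zeta>0$ almost surely and $\E\zeta^{-1}\leq1/y$. Since $\E\zeta=L+y$, it
follows that $\E[(\zeta-y)^{2}/\zeta]\leq L$. Using $e^{-\zeta}\leq1/(e\zeta)$
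when $\zeta\leq y/2$, we have in all cases
\[
e^{-\zeta}\leq e^{-y/2}+\frac{4}{ey^{2}}\,\frac{(\zeta-y)^{2}}{\zeta}.
\]
Hence $r_{i}=e^{L}\E e^{-\zeta}\leq e^{L-y/2}+4Le^{L-1}/y^{2}\leq2/e<1$, as
claimed.

The claim shows that $w^{\star}\in(-\ell,0]^{n}$. It also shows that $v$
preserves the box. Indeed $v\leq0$ by (\ref{eq:local}), a coordinate
$w_{i}\leq-\ell$ increases, and any other coordinate decreases by at most
$\log r_{i}\leq L$.

Next, $H^{\star}\preceq LI$ gives
$(X^{\star}A)_{ii}=(X^{\star}H^{\star})_{ii}-w_{i}^{\star}\leq L+\ell$. Therefore
\[
\cE_{H^{\star}}(s)=\Tr[S^{2}X^{\star}A]-\Tr[SX^{\star}SA]\leq(2L+\ell)\Vert s\Vert_{2}^{2},
\]
and $1+2L+\ell$ is admissible. Apply Proposition \ref{prop:step} with this
value, and recall that $v(w)$ minimizes $G_{w}$.

\emph{Lower bound.} Take indices $0,1,\ldots,m$ with $m\geq4e^{L}$. For distinct
$j,k\geq1$ set $A_{0j}=A_{j0}=\sqrt{L/m}$ and $A_{jk}=(L-1)/(m-1)$. On the plane
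with orthonormal basis $e_{0}$, $m^{-1/2}\sum_{j\geq1}e_{j}$, the matrix $A$
acts as
$\left(\begin{smallmatrix}0&\sqrt{L}\\ \sqrt{L}&L-1\end{smallmatrix}\right)$,
with eigenvalues $L$ and $-1$. On the orthogonal complement it acts as
$-(L-1)/(m-1)$. So $\Vert A\Vert_{2}=L$.

By symmetry $w^{\star}=(-y,-y',\ldots,-y')$. No row of $A$ vanishes, so Jensen's
inequality in Proposition \ref{prop:location} is strict and $y,y'>0$. Thus
$w^{\star}$ is interior to the box. From
$m+1=\Tr\,X^{\star}\leq2e^{L}+(m-1)e^{-y'}$ we get $y'\leq1$. The restriction of
$H^{\star}$ to the plane then has top eigenvalue $h\in[L-2,L]$, with eigenvector
$(\sqrt{L},h+y)$. Consequently
\[
1=X_{00}^{\star}\geq\frac{Le^{L-2}}{L+(L+y)^{2}},\qquad\text{so}\qquad y\geq\sqrt{L(e^{L-2}-1)}-L\geq\tfrac{1}{3}\sqrt{L}\,e^{L/2},
\]
where the last step uses $L\geq10$.

The spectral distribution of $H^{\star}$ at $e_{0}$ has mean $-y$, variance $L$,
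and support in $(-\infty,L]$. Let $a(\alpha)=[e^{\alpha H^{\star}}]_{00}$ for
$\alpha\in[0,1]$. Jensen's inequality gives $a(\alpha)\leq1$, and Chebyshev's
inequality gives $a(\alpha)\leq e^{-\alpha y/2}+4Ly^{-2}e^{\alpha L}$. By
(\ref{eq:hess}) with $s=e_{0}$, the least eigenvalue $\mu$ of
$\nabla^{2}f(w^{\star})$ satisfies
\[
\mu\leq\int_{0}^{1}a(\alpha)a(1-\alpha)\,d\alpha\leq2\int_{0}^{1/2}a(\alpha)\,d\alpha\leq\frac{4}{y}+\frac{8e^{L/2}}{y^{2}}<\frac{35}{\sqrt{L}\,e^{L/2}}.
\]
As $w^{0}\to w^{\star}$ along a corresponding eigenvector,
$\Delta(w^{1})/\Delta(w^{0})\to(1-\mu)^{2}\geq1-2\mu$.
\end{proof}

\section{Trace estimation\label{sec:trace}}

\subsection{Estimator}

The estimator of \cite{Lindsey} for $X_{ii}$ is
$N^{-1}\sum_{k=1}^{N}(X^{1/2}z^{(k)})_{i}^{2}$, where the probes
$z^{(k)}\sim\mathcal{N}(0,I)$ are independent and are drawn afresh at each step.
Given the past, each ratio $\xi_{i}^{t}$ has the law of $\chi_{N}^{2}/N$. For
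$N\geq3$ put $\sigma=2/(N-2)$. A variable $\xi$ with this law has $\E\xi=1$ and
$\E\xi^{-1}=1+\sigma$. By Jensen's inequality and
$\log^{2}\xi\leq\xi+\xi^{-1}-2$,
\begin{equation}
\E\log\xi\leq0,\qquad\E\log^{2}\xi\leq\sigma,\qquad\E\vp(-\log\xi)\leq\sigma.\label{eq:moments}
\end{equation}
The coordinates of $\xi^{t}$ are correlated, but we use only their marginal
laws. No union bound over coordinates is needed, so $N$ need not grow with $n$.

\subsection{Clipped iteration}

\begin{thm}
\label{thm:random}With batch size $N\geq3$, the clipped iteration satisfies
\[
\E\Delta(w^{t})\leq e^{-t/(16M)}\Delta(w^{0})+\frac{32M|b|}{N-2}.
\]
For $\ve\in(0,1/2]$, let $w^{0}=-R\one$ and $T=\lceil16M\log(1/\ve)\rceil$.
There are batch sizes $N_{0},\ldots,N_{T-1}$ with $\sum_{t}N_{t}=O(M/\ve)$ for
which $\E\Delta(w^{T})\leq\ve M|b|$.
\end{thm}

\begin{rem}
Let $\rho=R/\beta$ be the weighted row-sum norm in (\ref{eq:R}). In the original
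units the last bound is
$g(\lambda^{\star})-\E g(\lambda^{T})\leq\ve\,(2\rho+\beta^{-1})|b|$. Likewise
the error floor at fixed $N$ is $O((\rho+\beta^{-1})|b|/N)$, which does not grow
with $\beta$. We have not optimized the numerical constants.
\end{rem}

\begin{proof}
Let $\theta=1-1/(16M)$. Theorem \ref{thm:global} and (\ref{eq:moments}) give,
for any horizon $T$,
\begin{equation}
\E\Delta(w^{T})\leq\theta^{T}\Delta(w^{0})+|b|\sum_{t<T}\theta^{T-1-t}\frac{2}{N_{t}-2}.\label{eq:unroll}
\end{equation}
The first claim follows by summing the geometric series. For the second, take
$N_{t}=2+\lceil128\,\ve^{-1}\theta^{(T-1-t)/2}\rceil$ and note that
$\sum_{j\geq0}\theta^{j/2}\leq32M$. The first term of (\ref{eq:unroll}) is at
most $\ve R|b|\leq\ve M|b|/2$, and the second is at most $\ve M|b|/2$. Finally
$\sum_{t}N_{t}\leq3T+4096M/\ve$.
\end{proof}

\subsection{Unclipped iteration}

Without clipping, some coordinates may fall far below $-R$. Inequality
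(\ref{eq:local}) shows that such a coordinate is pushed back up unless its
neighbors have large residuals. We turn this into a bound with a second
potential.

\begin{thm}
\label{thm:unclipped}Run the unclipped iteration with batch size $N\geq3$ from
$w^{0}\in Q$, and let $\bar{w}^{T}=T^{-1}\sum_{t<T}w^{t}$. Then
\begin{align*}
\frac{1}{T}\sum_{t<T}\E\cK(w^{t}) & \leq\frac{\Delta(w^{0})}{T}+\frac{2|b|}{N-2},\\
\E\Delta(\bar{w}^{T})\leq\frac{1}{T}\sum_{t<T}\E\Delta(w^{t}) & \leq\frac{22M\Delta(w^{0})}{T}+\frac{52M|b|}{N-2}.
\end{align*}
\end{thm}

\begin{rem}
For $b=\one$ and $w^{0}=-R\one$, the errors per vertex are bounded in terms of
$R$, $T$ and $N$ alone. This is the dimension independence observed in
\cite{Lindsey}, for the algorithm used there. A floor of order $|b|/N$ is present
already for diagonal $C$, where $\Delta(w^{t+1})=\nu(\xi^{t})$. We do not know
whether the factor $M$ in the floor is necessary.
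\end{rem}

\begin{proof}
The first claim follows by summing (\ref{eq:descent}) and using
(\ref{eq:moments}). For the second, define
\[
P(w)=\sum_{i}b_{i}(-w_{i}-2M)_{+},\qquad\Phi(w)=\sum_{i}b_{i}(-w_{i}-4R-1)_{+}^{2}.
\]
Integrating $\psi'(r)=(r-1)/r$ shows that $\psi(r)\geq(r-1)^{2}/4$ for $r\leq2$,
and that $\psi(r)\geq\max\{(r-1)/4,(r-2)/2\}$ for $r\geq2$.

\emph{Step 1.} We show that for every $w\in\R^{n}$,
\begin{equation}
\Delta(w)\leq18M\cK(w)+2P(w).\label{eq:step1}
\end{equation}
Let $u$ and $\bar{u}$ be as in Proposition \ref{prop:growth}. Direct expansion
gives $\Delta(w)=\langle r-\one,u\rangle_{b}-D(X(w)\,\Vert\,X^{\star})$. By
(\ref{eq:DPI}),
\[
\Delta(w)\leq\cK(w)+\sum_{i}b_{i}(r_{i}-1)(u_{i}-\log r_{i}).
\]
We have $u_{i}-\log r_{i}=v_{i}-w_{i}^{\star}\leq R$. So if $r_{i}>2$, then
$(r_{i}-1)(u_{i}-\log r_{i})\leq4R\psi(r_{i})$. If $r_{i}\leq2$, the same
product is at most
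\[
(r_{i}-1)u_{i}\leq(r_{i}-1)\bar{u}_{i}+(\bar{u}_{i}-u_{i})\leq\frac{\bar{u}_{i}^{2}}{8M}+8M\psi(r_{i})+(-w_{i}-2M)_{+},
\]
where we used $w_{i}^{\star}\leq0$. Summing and applying Proposition
\ref{prop:growth} gives $\Delta\leq(1+8M)\cK+\Delta/2+P$, which implies
(\ref{eq:step1}).

\emph{Step 2.} We show that for every $w\in\R^{n}$,
\begin{equation}
\Phi(v(w))\leq\Phi(w)-\tfrac{1}{2}P(w)+2R\cK(w).\label{eq:step2}
\end{equation}
Let $q_{i}=\sum_{j}W_{ij}(r_{j}-2)_{+}$. By (\ref{eq:W}),
$\sum_{i}b_{i}q_{i}\leq R\sum_{j}b_{j}(r_{j}-2)_{+}\leq2R\cK$. By
(\ref{eq:local}) and the Cauchy--Schwarz inequality,
\begin{equation}
v_{i}^{2}r_{i}\leq R\sum_{j}W_{ij}r_{j}\leq2R^{2}+Rq_{i}.\label{eq:deep}
\end{equation}
Fix $i$, and let $p=(-w_{i}-4R-1)_{+}$ and $\hat{p}=(-v_{i}-4R-1)_{+}$. Since
$(p-1)_{+}=(-w_{i}-2M)_{+}$, it suffices to prove
\[
\hat{p}^{2}-p^{2}+\tfrac{1}{2}(p-1)_{+}\leq q_{i}.
\]
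If $\hat{p}=0$, the left side is nonpositive. Otherwise
$p=(\hat{p}-\log r_{i})_{+}$, and there are two cases.

If $r_{i}\leq1/2$, then $p-\hat{p}\geq\log2$. So $p^{2}-\hat{p}^{2}\geq p/2$,
and the left side is again nonpositive.

If $r_{i}>1/2$, then $|v_{i}|>4R$ gives $v_{i}^{2}r_{i}>8R^{2}$. By
(\ref{eq:deep}), $q_{i}\geq3v_{i}^{2}r_{i}/(4R)\geq3|v_{i}|r_{i}$. On the other
hand
\[
\hat{p}^{2}-p^{2}\leq2\hat{p}(\hat{p}-p)\leq2\hat{p}\log r_{i}\leq|v_{i}|r_{i},\qquad p\leq\hat{p}+\log2\leq|v_{i}|\leq2|v_{i}|r_{i}.
\]
The left side is thus at most $2|v_{i}|r_{i}\leq q_{i}$. This proves
(\ref{eq:step2}).

\emph{Step 3.} Take $w=w^{t}$ above, and let $\E_{t}$ denote expectation given
the past. We have $(-w_{i}^{t+1}-4R-1)_{+}\leq|\hat{p}+\log\xi_{i}^{t}|$, so
(\ref{eq:moments}) gives $\E_{t}\Phi(w^{t+1})\leq\Phi(v(w^{t}))+\sigma|b|$.
Together with (\ref{eq:step1}), (\ref{eq:step2}) and $8R\leq4M$, this yields
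\[
\Delta(w^{t})\leq22M\cK(w^{t})+4\left(\Phi(w^{t})-\E_{t}\Phi(w^{t+1})\right)+4\sigma|b|.
\]
By induction all terms are integrable. Take expectations and average over
$t<T$. The terms in $\Phi$ telescope to a nonpositive quantity because
$\Phi(w^{0})=0$. The first claim of the theorem and the convexity of $\Delta$
complete the proof.
\end{proof}

\section{Applications\label{sec:applications}}

\subsection{Max-Cut problem}

Let $J$ be the weight matrix of a graph without loops or isolated vertices. The
weights may have either sign. The Goemans--Williamson relaxation minimizes
$\Tr[JX]$ subject to $X\succeq0$ and $\diag(X)=\one$. If it is regularized as it
stands, as in \cite{Lindsey}, then $R=\beta\max_{i}\sum_{j}|J_{ij}|$. All our
bounds are then uniform over graphs of bounded weighted degree.

The degree bound can be removed by rescaling before regularizing, as in
\cite{LeePad}. Put $b_{i}=\sum_{j}|J_{ij}|$ and $C_{ij}=J_{ij}/\sqrt{b_{i}b_{j}}$.
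The substitution $X_{ij}\mapsto\sqrt{b_{i}b_{j}}\,X_{ij}$ turns the relaxation
into the SDP with cost $C$ and diagonal $b$, and (\ref{eq:R}) gives $R=\beta$.
On every weighted graph, therefore, the asymptotic factor is at most
$1-\tanh(\beta)/\beta$, and a single edge is the worst case. For $\beta\geq1$,
Theorem \ref{thm:random} maximizes $g$ to expected error $\ve\sum_{i,j}|J_{ij}|$
with $O(\beta\log(1/\ve))$ iterations and $O(\beta/\ve)$ probes in total.

\subsection{Operation counts}

So far we have applied $X^{1/2}$ exactly. Theorem \ref{thm:global} allows
arbitrary multiplicative errors, so it also covers polynomial approximation of
the exponential. We count arithmetic operations, scalar logarithms and Gaussian
samples at unit cost. Let $m$ be the number of vertices plus edges of the
sparsity graph of $C$. Let $m_{k}$ be the largest such count for the subgraph
induced by a ball of radius $k$.

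\begin{prop}
Let $b=\one$ and $\ve\in(0,1/4]$. For some $k=O(R+\log(1/\ve))$, one can compute
\begin{enumerate}
\item a random $w$ with $\E\Delta(w)\leq18\ve Mn$, in $O(mkM/\ve)$ operations;
\item deterministically, a point $w$ with $\Delta(w)\leq18\ve Mn$, in
$O(n\,m_{k}\,kM\log(1/\ve))$ operations.
\end{enumerate}
\end{prop}

\begin{rem}
For fixed $R$ and $\ve$ the first count is $O(m)$, with no logarithmic factor.
This is the scaling reported in \cite{Lindsey}. On lattices of fixed dimension
the second count is $n\cdot\mathrm{poly}(R,\log(1/\ve))$.
\end{rem}

\begin{proof}
For $w\in Q$ the spectrum of $H(w)$ lies in $[-2R,R]$. On this interval the
Taylor polynomial $p_{k}$ of degree $k$ of $e^{h/2}$ satisfies
$|p_{k}(h)e^{-h/2}-1|\leq e^{R}R^{k+1}/(k+1)!$. So for some
$k=O(R+\log(1/\ve))$, the ratios
$\omega_{i}=\Vert p_{k}(H)e_{i}\Vert_{2}^{2}/X_{ii}$ obey
$|\log\omega_{i}|\leq\sqrt{\ve}$. In particular $\omega_{i}\geq1/2$ and
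$\vp(-\log\omega_{i})\leq\ve$.

For the first claim, run the schedule of Theorem \ref{thm:random} with
$p_{k}(H)$ in place of $X^{1/2}$. A probe costs $O(mk)$ operations. Now
$\xi_{i}^{t}$ has the conditional law of $\omega_{i}\chi_{N_{t}}^{2}/N_{t}$, so
\[
\E_{t}\vp(-\log\xi_{i}^{t})\leq\frac{2}{\omega_{i}(N_{t}-2)}+\vp(-\log\omega_{i})\leq\frac{4}{N_{t}-2}+\ve.
\]
Unrolling Theorem \ref{thm:global} as in (\ref{eq:unroll}) gives
$\E\Delta(w^{T})\leq(\tfrac{1}{2}+1+16)\ve Mn$.

For the second claim, keep the same start and number of steps, and estimate
$X_{ii}$ by $\Vert p_{k}(H)e_{i}\Vert_{2}^{2}$. Horner's rule computes this
within the ball of radius $k$ about $i$, in $O(km_{k})$ operations. Then
$\nu(\xi^{t})\leq\ve n$, and Theorem \ref{thm:global} gives
$\Delta(w^{T})\leq(\tfrac{1}{2}+16)\ve Mn$.
\end{proof}

\end{document}
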